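# How Far Deleting Nodes or Connections Can Destabilize a Homeostatically Regulated Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Inhibitory homeostatic plasticity holds a Wilson-Cowan network at its set point until the excitatory coupling reaches a Hopf threshold. Computations on an experimentally derived network have suggested that deleting nodes or connections can only raise this threshold. We show that this fails in general, and we determine the size of the worst failure. Fix the node parameters, with positive excitatory to inhibitory coupling, and consider undirected networks of $N$ nodes with nonnegative weights. A single deletion can lower the threshold by a factor of order $N^{2/5}$, and by no more. For $m\le N$ deletions the sharp order is $\max(N^{2/5},N^{1/3}m^{1/6})$. Weighted trees attain these orders. The matching bound for all undirected networks rests on a matrix inequality, which limits the coupling between nodes with similar total input.

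## 1 Introduction

Neural circuits lose cells and connections through injury, disease and surgery. Homeostatic plasticity responds by adjusting the remaining synapses so as to restore a target firing rate. In the rule of Vogels et al. [1], the adjusted synapses are inhibitory. A lesion therefore removes excitation, but it also causes the circuit to withdraw inhibition, and the net effect on stability is not obvious.

Nicola, Hellyer, Campbell and Clopath [2] studied this rule in networks of Wilson-Cowan nodes. They found the Hopf curve of a single node and of networks with constant row sums, and approximated it when the row sums are nearly constant. In their Section 5.2 they deleted single nodes and connections from a nearly symmetric 66-node network. The curve either barely moved or rose, by up to 14.69%, and they concluded that deletion can only stabilize the set point. Such monotonicity does hold for positive linear systems (see [3]).

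Later work on the model has concentrated on synchrony and delays [4, 5]. The deletion experiments in [4] renormalize the row sums, which leaves the Hopf curve unchanged. Synapse loss under homeostasis has also been studied in spiking networks [6]. In phase oscillator networks, an added connection can impair synchrony, a form of Braess's paradox [7, 8]. We know of no earlier bound, in terms of network size, on how far a deletion can lower the homeostatic threshold.

Here we find the worst case up to constant factors. At the set point, a node with more excitatory input has stronger inhibition, and so it rings at a higher frequency. Differences in frequency can suppress an instability, as in amplitude death [9]. We build a chain of strongly coupled hubs in which each hub is kept out of resonance by the opposing effects of its two neighbours. One cut destroys this balance. We then prove that no undirected network is more fragile than this chain by more than a constant factor.

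Two ingredients have precedents elsewhere. The weights along the chain are those of a spin matrix, whose solvability at imaginary coupling is familiar in non-Hermitian physics [10, 11]. The splitting of a spectrum by half-planes in our matrix inequality is related to Stahl's proof of the BMV conjecture and to Heinävaara's tracial joint spectral measures [12, 13], although we use neither result.

## 2 Materials and Methods

The network equations of [2] are

$$
\begin{aligned}
\tau_1E_k'&=-E_k+\phi\Big(W\sum_{l=1}^N L_{kl}E_l-W^I_kI_k\Big),\\
I_k'&=-I_k+\phi(\theta E_k),\\
\tau_2{W^I_k}'&=I_k(E_k-p).
\end{aligned}\tag{1}
$$

Here $E_k$ and $I_k$ are the excitatory and inhibitory activities, $W^I_k$ is the plastic weight, and $W\ge0$ scales the connectivity matrix $L$. We assume that $\tau_1,\tau_2,\theta>0$, that $\phi$ maps $\mathbb R$ smoothly onto $(0,1)$ with $\phi'>0$, and that $\phi^{-1}(p)<0$. This covers the values in [2], namely $\phi(x)=(1+e^{-5x})^{-1}$, $p=0.2$, $\tau_1=1$ and $\tau_2=5$, for every $\theta>0$.

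A *network* is a symmetric matrix $L$ with nonnegative entries. Its row sums are $r_k$, and $L_S$ is its principal submatrix on a set $S$. *Deleting a connection* sets $L_{kl}=L_{lk}=0$. *Deleting a node* removes its row and column.

System (1) has a unique equilibrium, the set point:

$$
E_k=p,\qquad I_k=\phi(\theta p),\qquad W^I_k=\frac{Wpr_k-\phi^{-1}(p)}{\phi(\theta p)}.
$$

We call it *stable* if every eigenvalue of the Jacobian has negative real part. As in [2], the Hopf threshold $W_{Hopf}(L)$ is the first value of $W$ at which stability fails. Isolated nodes do not affect it.

Throughout, $c$ and $C$ are positive constants that depend only on $\phi,p,\theta,\tau_1,\tau_2$ and may change from line to line. The same holds for the constants implied by $O(\cdot)$ and $\asymp$. Matrix norms are spectral norms.

**Theorem 1.** *For $1\le m\le N$, let*

$$
\Gamma(N,m)=\max\big(N^{2/5},\,N^{1/3}m^{1/6}\big).
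$$

*(i) Let $L'$ arise from an $N$-node network $L$ by deleting at most $m$ nodes or connections. Then*

$$
W_{Hopf}(L')\ge c\,W_{Hopf}(L)/\Gamma(N,m).
$$

*With $\Gamma(N,N)=\sqrt N$, this holds for any number of deletions.*

*(ii) For all large $N$ and all $1\le m\le N$, there are a nonzero $N$-node network $L$ and at most $m$ deletions for which*

$$
W_{Hopf}(L')\le C\,W_{Hopf}(L)/\Gamma(N,m).
$$

*The network is a weighted tree together with isolated nodes. It has no self-coupling and does not depend on the node parameters. The deletions can be taken to be all nodes or all connections.*

Section 3 derives the characteristic equation. Section 4 proves part (i), and Section 5 proves part (ii). Three lemmas are proved in the Supplementary Material.

## 3 Local Analysis

### 3.1 The Characteristic Equation

Set $\gamma=\phi'(\phi^{-1}(p))$, $w=\gamma W$ and $w_H=\gamma W_{Hopf}$. Define the positive constants

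$$
\kappa=\frac{p\theta\phi'(\theta p)}{\phi(\theta p)},\qquad
\kappa_0=-\frac{\kappa\gamma\phi^{-1}(p)}{p},\qquad
\delta=\frac{\gamma\phi(\theta p)^2}{\tau_2}.
$$

We call $\omega_k=\sqrt{\kappa r_k}$ the *frequency* of node $k$, and write $\Omega=\operatorname{diag}(\omega_k)$.

Linearize (1) and eliminate $I_k$ and $W^I_k$. With $\mu=1+\lambda$, the characteristic polynomial is $\tau_1^{-N}\det(\lambda Q(\lambda))$, where

$$
Q(\lambda)=P(\lambda)+w\Omega^2-w\mu L,\qquad
P(\lambda)=\mu\Big(1+\tau_1\lambda+\frac{\delta}{\lambda}\Big)+\kappa_0.\tag{2}
$$

Zero is never a root. Stability can therefore be lost only when $Q(i\xi)$ is singular for some $\xi>0$. Note also that $w_H(aL)=w_H(L)/a$ for $a>0$.

On the imaginary axis,

$$
P(i\xi)=1+\delta+\kappa_0-\tau_1\xi^2+i\big((1+\tau_1)\xi-\delta/\xi\big).\tag{3}
$$

For $a\ge0$, put $q_a=(P(i\xi)+a^2)/\mu$. Then

$$
\operatorname{Re}q_a\ge1,\qquad |q_a|\ge c\big(1+|a-\sqrt{\tau_1}\,\xi|\big).\tag{4}
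$$

The first inequality is immediate from (2). For the second, we may assume $|a-\sqrt{\tau_1}\xi|\ge1$, so that $a+\sqrt{\tau_1}\xi\ge c|\mu|$. By (3), $|\mu q_a|\ge|a^2-\tau_1\xi^2|-C$. Hence $|q_a|\ge c|a-\sqrt{\tau_1}\xi|-C$, and we combine this with $|q_a|\ge1$.

### 3.2 Comparison with the Single Node

Let $w_{SN}$ be the threshold of the self-coupled node $L=(1)$. The monotonicity proposed in [2] is correct for undirected networks with constant row sums.

**Proposition 2.** *Every nonzero network satisfies $w_H(L)\ge w_{SN}/\|L\|\ge1/\|L\|$. If $L$ has constant row sums, then no set of deletions lowers its threshold.*

*Proof.* Suppose $Q(\lambda)v=0$ with $\|v\|=1$. Put $a=w\,v^*Lv$ and $r=w\sum r_k|v_k|^2$, so that $r\ge|a|$. Then

$$
\tau_1\lambda^3+(1+\tau_1-a)\lambda^2+(1-a+\delta+\kappa_0+\kappa r)\lambda+\delta=0.
$$

The Routh-Hurwitz conditions for this cubic are

$$
a<1+\tau_1,\qquad (1+\tau_1-a)(1-a+\delta+\kappa_0+\kappa r)>\tau_1\delta.
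$$

They hold whenever $a\le1$, which shows that $w_{SN}\ge1$. They also hold when $0\le r=a<w_{SN}$, since this is the single node, and they persist as $r$ increases. As $a\le w\|L\|$, the first claim follows.

If the row sums are constant, the constant vector reproduces the single-node equation, so $w_H(L)=w_{SN}/\|L\|$. Deletions cannot increase $\|L\|$. ∎

## 4 The General $N$-Node System: A Limit on the Effect of Deletion

### 4.1 Constraints from Real Eigenvalues

**Lemma 3.** *Suppose $w_H(L)>1$. Then:*

*(a) $\sum_k\omega_k^2\le CN$.*

*(b) $\|L_S\|\le Cx$ whenever $x\ge2$ and $\omega_k\le x$ on $S$.*

*(c) $\operatorname{tr}L^2\le CN$, and so $\|L\|\le C\sqrt N$.*

*(d) $\sum_{l\in S}L_{kl}\le C\big(\sqrt{|S|}\,\omega_k+\sqrt N\big)$ for every $S$, whenever $\omega_k\ge2$.*

*Proof.* Take $w=1$. For real $\lambda\ge1$, the symmetric matrix $Q(\lambda)$ is nonsingular. It is positive definite for large $\lambda$, and hence for all $\lambda\ge1$. Since $L$ has nonnegative entries, it follows that

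$$
\pm xL\preceq Cx^2+\Omega^2\qquad(x\ge2).\tag{5}
$$

Testing (5) on the constant vector with $x=2+\kappa$ gives (a). Restricting it to $S$ gives (b).

By (b) and interlacing, at most $2\,\#\{k:\omega_k>x\}$ eigenvalues of $L$ exceed $Cx$ in modulus. Multiply this count by $x$, integrate over $x\ge2$, and use (a). This gives (c).

Finally, (5) implies $x|u^TLv|\le(u^TGu)^{1/2}(v^TGv)^{1/2}$ with $G=Cx^2+\Omega^2$. Taking $x=\omega_k$, $u=e_k$ and $v=\mathbf 1_S$ gives (d). ∎

In particular, every nonzero network has a finite threshold.

### 4.2 The Coupling Between Nodes of Similar Frequency

At high frequencies, (2) is approximated by the eigenvalue problem for $\mathcal S+t\mathcal A$, where $t^2$ plays the role of $w/\tau_1$ and

$$
\mathcal S=\begin{pmatrix}0&-\Omega\\ \Omega&0\end{pmatrix},\qquad
\mathcal A=\begin{pmatrix}L&0\\0&0\end{pmatrix}.
$$

The skew-symmetric matrix $\mathcal S$ has orthonormal eigenvectors $f_k^\pm=(e_k,\mp ie_k)/\sqrt2$, with eigenvalues $\pm i\omega_k$. In this basis, every entry of $\mathcal A$ linking nodes $k$ and $l$ equals $L_{kl}/2$.

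Let $\alpha(t)$ be the largest real part of an eigenvalue of $\mathcal S+t\mathcal A$. Stability at real couplings controls $\alpha$ at complex ones (see Supplementary Section S1).

**Lemma 4.** *There is a constant $t_0>0$ with the following property. Suppose that the Jacobian has no eigenvalue with positive real part for $0<w\le1$, and let $\rho\ge\max(1,\|L\|)$. Then*

$$
\alpha(t)\le C\big(\rho^{1/3}+\rho^{2/3}|t|+\rho\,|\operatorname{Im}t^2|\big)
\qquad(\operatorname{Re}t\ge0,\ |t|\le t_0).
$$

The next inequality is the main tool (see Supplementary Section S2). We write $\operatorname{tr}B_+$ for the sum of the positive eigenvalues of $B$.

**Lemma 5.** *Let $\mathcal S$ be any skew-Hermitian matrix, $B$ an invertible Hermitian matrix, and $Y>0$. Suppose that all eigenvalues of $\mathcal S+tB$ have real part less than $Y$ for $0<t\le1$. Let $v$ be a unit vector in the spectral subspace of $\mathcal S$ for an interval $i[x-Y,x+Y]$. Then*

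$$
(v^*Bv)_+^2\le2\pi Y\operatorname{tr}B_+.
$$

**Proposition 6.** *Suppose $w_H(L)>1$ and $Y\ge N^{1/5}$. If $|\omega_k-x|\le Y$ for all $k\in S$, then $\|L_S\|\le C(NY)^{1/3}$.*

*Proof.* By Lemma 3(c), we may assume that $N$ is large. Choose $b_0$ between $(NY)^{1/3}$ and $2(NY)^{1/3}$, outside the spectrum of $\mathcal A$. Since $b_0\ge N^{2/5}$, Lemma 4 with $\rho=C\sqrt N$ gives

$$
\alpha(t)\le C(N^{1/6}+N^{1/3}t)<Y+b_0t\qquad(0<t\le t_0).
$$

So Lemma 5 applies to $B=t_0(\mathcal A-b_0)$. Let $u$ be a unit Perron vector of $L_S$, and put $v=\sum_{k\in S}u_kf_k^+$. Then $v^*\mathcal Av=\|L_S\|/2$, while $\operatorname{tr}(\mathcal A-b_0)_+\le\operatorname{tr}L^2/b_0\le CN/b_0$. Hence

$$
(\|L_S\|/2-b_0)_+^2\le CNY/b_0\le Cb_0^2.\qquad∎
$$

### 4.3 Proof of Theorem 1(i)

We may assume $L\ne0$ and rescale so that $w_H(L)=2$. Put $d=\max(N^{1/5},\sqrt m)$, so that $\Gamma=\Gamma(N,m)=(Nd)^{1/3}$. Primes denote quantities after deletion. We use only the fact that each surviving row loses at most $m$ entries. With $m=N$, this is true for any set of deletions.

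**The frequencies move little.** If $\omega_k\ge2N^{3/10}$, then Lemma 3(d) gives

$$
0\le\omega_k-\omega_k'\le\frac{\omega_k^2-\omega_k'^2}{\omega_k}
\le C\Big(\sqrt m+\frac{\sqrt N}{\omega_k}\Big)\le Cd.\tag{6}
$$

We claim that for all $x\ge0$ and $Y>0$, the set $S=\{k:|\omega_k'-x|\le Y\}$ satisfies

$$
\|L'_S\|\le\|L_S\|\le C\big(\Gamma+(NY)^{1/3}\big).\tag{7}
$$

If $\omega_k\ge2N^{3/10}$ throughout $S$, this follows from (6) and Proposition 6, applied with $Y+Cd$.

Otherwise $x\le Y+2N^{3/10}$, and by (6) every $k\in S$ has $\omega_k\le C(Y+d+N^{3/10})$. Parts (b) and (c) of Lemma 3 then give

$$
\|L_S\|\le C\min\big(Y+d+N^{3/10},\sqrt N\big).
$$

Now (7) follows from $N^{3/10}\le\Gamma$ and the inequality $\min(u,\sqrt N)\le(Nu)^{1/3}$.

**No eigenvalue reaches the imaginary axis.** Fix $w,\xi>0$, and put $y=w^{-1/2}$ and $x=\sqrt{\tau_1}\,\xi y$. For the network $L'$, the matrix $Q(i\xi)/\mu$ has the form $D-wL'$ with $D$ diagonal. By (4),

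$$
|D_{kk}|\ge c\big(1+|\omega_k'-x|/y\big).
$$

Split the nodes into shells on which $2^n\le1+|\omega_k'-x|/y<2^{n+1}$, for $n\ge0$. Bounding each block by (7), we obtain

$$
\begin{aligned}
w\big\||D|^{-1/2}L'|D|^{-1/2}\big\|
&\le Cw\sum_{n\ge l\ge0}2^{-(n+l)/2}\big(\Gamma+(N2^ny)^{1/3}\big)\\
&\le C\big(w\Gamma+N^{1/3}w^{5/6}\big).
\end{aligned}
$$

Since $\Gamma\ge N^{2/5}$, this is less than 1 for all $w\le c/\Gamma$. For these $w$, the matrix $D-wL'$ is invertible for every $\xi>0$. Hence $w_H(L')\ge c/\Gamma$. ∎

## 5 Trees That Attain the Limit

### 5.1 The Construction

Fix integers $1\le j\le d$, with $F=jd$ large. Thus $j\le\sqrt F\le d$. We use the spin-$j$ matrices, indexed by $n=-j,\dots,j$:

$$
J_z=\operatorname{diag}(n),\qquad
(J_x)_{n,n+1}=(J_x)_{n+1,n}=\tfrac12\sqrt{(j-n)(j+n+1)},\qquad
J_y=-i[J_z,J_x].
$$

The other entries of $J_x$ vanish. Each of the three matrices has norm $j$, and for all complex $\varphi$,

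$$
e^{-i\varphi J_y}J_ze^{i\varphi J_y}=J_z\cos\varphi+J_x\sin\varphi.\tag{8}
$$

Join $2j+1$ hubs in a path with weight matrix $dJ_x$. The row sums $h_n$ of this matrix lie in $[0,2F]$.

To use (8), we need the total row sums to be affine in $n$, so we compensate for $h_n$ with leaves. For complex $\varphi$, however, the similarity in (8) is exponentially ill-conditioned in $j$. The compensating leaves must therefore act almost identically on every hub. The following lemma supplies them (see Supplementary Section S3).

**Lemma 7.** *Let $K\ge2$ and $\ell\ge4K^2$ be integers. There are numbers $\Pi_1,\dots,\Pi_K\in[0,\ell]$ with the following property. Whenever $|h|\le\ell/(4K^2)$, there are $b_1,\dots,b_\ell\in[0,1]$ with*

$$
\sum_l b_l=\Pi_1-h,\qquad \sum_l b_l^k=\Pi_k\quad(2\le k\le K).
$$

Attach three groups of leaves to hub $n$:

- $(2j+n)jd^2$ *unit leaves*, of weight 1;
- $d^2$ *heavy leaves*, of weight $j$;
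- $72F^2$ *tuning leaves*, with weights from Lemma 7 for $K=j+2$ and $h=h_n$.

The lemma applies because $K^2\le9F$. A leaf of weight zero is an isolated node.

The resulting network $L$ has at most $231j^3d^2$ nodes. The squared leaf weights at each hub sum to at most $76F^2$, so $\|L\|\le CF$. The hub frequencies satisfy

$$
\omega_n^2=R+\beta n,\qquad \beta=\kappa jd^2,\qquad 2\kappa F^2\le R\le75\kappa F^2.\tag{9}
$$

In particular, $R/2\le\omega_n^2\le3R/2$ and $\omega_{n+1}-\omega_n\asymp d$.

### 5.2 Stability of the Intact Tree

**Proposition 8.** *There is a constant $\epsilon>0$ such that $w_H(L)>\epsilon$ whenever $F$ is large enough.*

*Proof.* We choose $\epsilon$ small and then $F$ large. By Proposition 2, it suffices to show that $Q(i\xi)$ is invertible for $\xi>0$ and $c/F\le w\le\epsilon$. In this range $wR\ge cF$, which is much larger than $j$.

Eliminating the leaves gives the Schur complement

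$$
Z=P+w(R+\beta J_z)-w\mu dJ_x-\operatorname{diag}(\Sigma_n),
$$

where

$$
\Sigma_n=w^2\sum_b b^2\eta_b,\qquad \eta_b=\frac{\mu^2}{P+\kappa wb},
$$

and $b$ runs over the leaf weights at hub $n$. We have

$$
|\eta_b|+\xi\,|\operatorname{Im}\eta_b|\le C\qquad\text{if }b\le\max(1,\xi^2).\tag{10}
$$

The bound on $|\eta_b|$ follows from (4), and it settles the case $\xi\le1$. For $\xi\ge1$, we also use $P/\mu^2=\tau_1+O(1/\xi)$ and $\operatorname{Im}\mu^{-2}=O(\xi^{-3})$, which give $\operatorname{Im}(1/\eta_b)=O(1/\xi)$.

The leaves covered by (10) thus contribute $O(\epsilon wR)$ to $\Sigma_n$, and $O(\epsilon wR/\xi)$ to its imaginary part. There are three cases.

**Case 1: $\xi^2\le j$.** Only the heavy leaves can fall outside (10). They contribute the same number $w^2F^2\eta_j$ at every hub. Suppose $Zv=0$ with $\|v\|=1$. Then $w^2F^2\eta_j=z$, where $z$ is the sum of all the other terms of $v^*Zv$. By (3),

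$$
\operatorname{Re}z\ge wR/2-Cj-wF-C\epsilon wR\ge wR/4,
$$

$$
\xi\,|\operatorname{Im}z|\le Cj+wFj+C\epsilon wR\le CwR.
$$

It follows that

$$
\operatorname{Re}\frac{\mu}{\eta_j}
=w^2F^2\,\frac{\operatorname{Re}z+\xi\operatorname{Im}z}{|z|^2}\le C\epsilon.
$$

But (4) says that $\operatorname{Re}(\mu/\eta_j)\ge1$, a contradiction.

**Case 2: $\xi^2>j$ and $\tau_1\xi^2\notin[wR/4,2wR]$.** Now (10) covers all the leaves. By (3), $|P+w\omega_n^2|\ge c(\xi^2+wR)$ for every $n$. The remaining terms of $Z$ have norm at most

$$
w|\mu|F+C\epsilon wR\le C\sqrt\epsilon\,(\xi^2+wR).
$$

So $Z$ is invertible.

**Case 3: $\tau_1\xi^2\in[wR/4,2wR]$.** Here $\xi$ is large, (10) again covers all the leaves, and $|P|\asymp\xi^2\asymp wF^2$. For the tuning leaves, expand

$$
\eta_b=\frac{\mu^2}{P}\sum_{k\ge0}\Big(-\frac{\kappa wb}{P}\Big)^k.
$$

The ratio of this series is $O(F^{-2})$. By Lemma 7, the terms with $k\le j$ contribute equally to every $\Sigma_n$. Hence $Z=Z_0+\mathcal E$, where

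$$
\|\mathcal E\|\le CF^2(C/F^2)^{j+1}<e^{-j}
$$

and

$$
Z_0=(P+wR-\Sigma_0)+w\beta\chi\,(J_z-\vartheta J_x),\qquad
\chi=1-\frac{w\eta_1}{\kappa},\qquad
\vartheta=\frac{\mu}{\kappa F\chi}.
$$

Both $\chi-1$ and $\vartheta^2$ are $O(\epsilon)$, and both have imaginary part $O(\epsilon/\xi)$.

Apply (8) with $\varphi=-\arctan\vartheta$. This diagonalizes $Z_0$ by a similarity whose condition number is at most $e^{2j|\varphi|}\le e^j$. The eigenvalues are

$$
P+wR-\Sigma_0+nw\beta\chi\sqrt{1+\vartheta^2},\qquad |n|\le j.
$$

Since $jw\beta\le C\xi^2$, each of them has imaginary part

$$
(1+\tau_1)\xi-\delta/\xi+O(\epsilon\xi)\ge1.
$$

Thus $\|Z_0^{-1}\|\le e^j$, and $Z$ is invertible. ∎

### 5.3 Loss of Stability After Deletion

**Proposition 9.** *Let $F$ be large, and form $L'$ in one of the following ways.*

*(a) With $j=d$, delete hub 0, or delete the connection between hubs 0 and 1.*

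*(b) With any $j\le d$, delete the $d^2$ heavy leaves of hub 1, or delete their connections.*

*Then the Jacobian of $L'$ has an eigenvalue with positive real part for some $w\le C/F$.*

*Proof.* Let $\mathcal S'$, $\mathcal A'$ and $\alpha'$ be the objects of Section 4.2 for $L'$. We first find $t$ with

$$
\operatorname{Re}t>0,\qquad |t|=c_1/\sqrt F,\qquad \alpha'(t)\ge c\sqrt F,\tag{11}
$$

where $c_1$ is a small constant.

In case (a), the surviving hub frequencies change by $O(1)$, and $i\omega_1'$ is a simple eigenvalue of $\mathcal S'$. In case (b), equation (9) gives $\omega_1'=\omega_0$, and this eigenvalue is double. Leaf frequencies are $O(\sqrt j)$, so in both cases the rest of the spectrum is at distance at least $cd$. Since $\mathcal S'$ is normal and $\|\mathcal A'\|\le CF$, analytic perturbation theory [14, Chapter II] applies for $|t|\le cd/F=c/j$.

*Case (a).* The perturbed eigenvalue is

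$$
\nu(t)=i\omega_1'-\frac{it^2}{2}\sum_{k\ne1}\frac{\omega_1'\,(L'_{1k})^2}{\omega_1'^2-\omega_k'^2}+O(dj^3|t|^3).
$$

The remainder follows from Cauchy's estimate, because $|\nu(t)-\nu(0)|\le Cd$ for $|t|\le c/j$.

The leaves contribute $O(F)=O(dj)$ to the sum. Hub 2 contributes a negative term of order $F^3/\beta\asymp dj^2$. The opposing term from hub 0 has been deleted. Since $j=d=\sqrt F$ is large, the choice $t=c_1e^{-i\pi/4}/j$ gives $\operatorname{Re}\nu(t)\ge cd$. This is (11).

*Case (b).* The compression of $\mathcal A'$ to the double eigenspace has eigenvalues $\pm L_{01}/2$, and $L_{01}\ge F/2$. The perturbed eigenvalues are

$$
i\omega_0\pm tL_{01}/2+O(|t|^2F^2/d).
$$

As $d\ge\sqrt F$, the choice $t=c_1/\sqrt F$ gives (11).

*Conclusion.* Suppose that $L'$ has no eigenvalue with positive real part for $w\le w_1=T/F$, where $T$ is large. Apply Lemma 4 to the network $w_1L'$, with $\rho=CT$, at the point $t/\sqrt{w_1}$. This point has modulus $c_1/\sqrt T$, and the matrix in the lemma is $\sqrt{w_1}(\mathcal S'+t\mathcal A')$. By (11),

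$$
c\,T^{1/2}\le C\big(T^{1/3}+T^{1/6}+1\big).
$$

This fails once $T$ exceeds a constant. ∎

**Proof of Theorem 1(ii).** Propositions 8 and 9 give $w_H(L)/w_H(L')\ge cF$.

If $m\le N^{2/5}$, use case (a) with $j=d=\lfloor(N/231)^{1/5}\rfloor$. There is one deletion, and $F\asymp N^{2/5}$.

If $m>N^{2/5}$, use case (b) with

$$
d=\big\lfloor\sqrt{m/231}\big\rfloor,\qquad j=\min\big(d,\lfloor(N/m)^{1/3}\rfloor\big).
$$

There are $d^2\le m$ deletions. Since $(N/m)^{1/3}\le\sqrt m$, we have $F\asymp N^{1/3}m^{1/6}$.

In both cases $231j^3d^2\le N$, and we add isolated nodes to reach exactly $N$. ∎

## 6 Discussion

Deletion never lowers the threshold of an undirected network with constant row sums. This agrees with the computations in [2], whose row sums were treated as nearly constant. For general undirected networks, the strongest guarantee allows a loss of order $N^{2/5}$ from one deletion. The worst-case order is unchanged for up to $N^{2/5}$ deletions, and it then rises to $\sqrt N$.

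The results also show how far an estimate based on the largest eigenvalue of $L$ can be extended. Proposition 2 and Lemma 3(c) give

$$
w_{SN}\le w_H(L)\,\|L\|\le C\sqrt N.
$$

Constant row sums attain the lower bound, and the trees with $j=1$ attain the order of the upper bound.

Symmetry is needed in Theorem 1(i). Couple two nodes reciprocally with weight 1, and let a third node project onto one of them with a large weight $\Lambda$. Equation (2) remains valid. A root on the imaginary axis requires $q_{a_1}q_{a_2}=w^2$, where $|a_1-a_2|\asymp\sqrt{w\Lambda}$. By (4), $w_H\ge c\Lambda^{1/3}$. Deleting the third node returns the threshold to $w_{SN}$, so the loss is unbounded for directed networks of three nodes.

Our analysis concerns linear stability, and it does not identify the attractor that appears after a deletion. The constants are not optimized, and they are not claimed to be uniform as $\theta\to0$ or $\theta\to\infty$. The extremal trees are large and finely tuned, so they give the limit of any general guarantee. How close measured connectomes come to that limit remains open.

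## Supplementary Material

### S1: Complex Couplings (Proof of Lemma 4)

Vesentini's theorem [15] states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Applied to the matrix exponential, it shows that the largest real part of an eigenvalue is subharmonic.

**Step 1: an estimate in a quadrant.** Let $u$ be continuous and subharmonic on $\mathbb C\setminus\{0\}$, with $u(\bar s)=u(s)$. Suppose that, for a constant $s_0>0$,

$$
u(s)\le\rho|\operatorname{Re}s|+C/|s|\quad(s\ne0),\qquad
u(s)\le C\big(1/s+\sqrt{\rho s}\big)\quad(0<s\le s_0).
$$

We claim that

$$
u(s)\le C\big(1/|s|+\sqrt{\rho|s|}+\rho|\operatorname{Im}s^2|\big)
\qquad(\operatorname{Re}s\ge0,\ 0<|s|\le s_0/2).\tag{12}
$$

Work in the quarter disc $|s|<s_0$, $0<\arg s<\pi/2$. There the harmonic function $\operatorname{Re}(e^{i\pi/4}/s+\sqrt{\rho s})$ is comparable to $1/|s|+\sqrt{\rho|s|}$. Subtract a large constant multiple of it from $u$. The difference is at most $\rho s_0$ throughout, and at most 0 on the two radii.

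The difference is therefore bounded by $\rho s_0$ times the harmonic measure of the arc. That measure is

$$
\frac2\pi\arg\frac{s_0^2+s^2}{s_0^2-s^2},
$$

which is $O(\operatorname{Im}s^2)$ for $|s|\le s_0/2$. This proves (12).

**Step 2: the exact linearization.** For complex $s$, let $\mathcal L(s)$ be the linear map on $(\mathbb C^N)^4$ given by

$$
(v_1,v_2,v_3,v_4)\mapsto
\Big(s^2Lv_1-s\Omega v_2-\frac{v_1+\kappa_0v_3+\delta v_4}{\tau_1},\ \ s\Omega v_1-v_2,\ \ v_1-v_3,\ \ v_1\Big).
$$

A number $\lambda\ne0,-1$ is an eigenvalue of $\mathcal L(s)$ exactly when $Q(\lambda)$ is singular at $w=\tau_1s^2$.

Let $u(s)$ be the largest real part of an eigenvalue of $\mathcal L(s)/s$. This matrix differs from $(\mathcal S+s\mathcal A)\oplus0$ by $O(1/|s|)$ in norm, so $u(s)\le\rho|\operatorname{Re}s|+C/|s|$. By hypothesis, $u(s)\le0$ for $0<s\le s_0=\tau_1^{-1/2}$. Thus $u$ satisfies (12).

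**Step 3: real $t$.** Let $0<t\le s_0/4$, and let $\nu$ be an eigenvalue of $\mathcal S+t\mathcal A$. Put $\mu=t\nu$ and $\lambda=\mu-1$. We show that

$$
\operatorname{Re}\nu\le C\big(1/t+\sqrt{\rho t}\big).\tag{13}
$$

This is immediate unless $|\mu|$ exceeds a large constant and $|\nu|\ge\sqrt{\rho t}$, so assume both. Define

$$
s=t\sqrt{\frac{P(\lambda)}{\tau_1\mu^2}}=t\big(1+O(1/|\mu|)\big).
$$

At $w=\tau_1s^2$ we have $Q(\lambda)=w(\nu^2+\Omega^2-t\nu L)$, which is singular. Hence $\operatorname{Re}(\lambda/s)\le u(s)$. Moreover,

$$
\lambda/s=\nu+O(1/t),\qquad
\rho|\operatorname{Im}s^2|\le C\rho t/|\nu|\le C\sqrt{\rho t}.
$$

So (12) gives (13).

**Step 4: complex $t$.** We have $\alpha(t)\le\rho|\operatorname{Re}t|$ for all $t$. Together with (13), this lets us apply Step 1 to $\alpha$. Thus $\alpha$ satisfies (12) for $|t|\le t_0$, with $t_0$ a constant.

It follows that $\alpha\le C\rho^{1/3}$ on the right semicircle of radius $t_0\rho^{-1/3}$. Since $\alpha=0$ on the imaginary axis, the maximum principle gives the same bound on the half disc. Outside this half disc, $1/|t|\le C\rho^{1/3}$. Finally, $\sqrt{\rho|t|}\le\rho^{1/3}+\rho^{2/3}|t|$. ∎

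### S2: The Matrix Inequality (Proof of Lemma 5)

For $\operatorname{Re}\zeta>0$, write $M=(\zeta-\mathcal S)^{-1}=M_1+iM_2$, with $M_1$ and $M_2$ Hermitian. The matrix $M_1$ is positive definite. For real $b$ and $n=1,2$, define

$$
\sigma_n(\zeta,b)=\sum_{\operatorname{Re}z>0}z^n,
$$

where $z$ runs over the eigenvalues of $M(B-b)$, with multiplicity.

No nonzero eigenvalue lies on the imaginary axis. Indeed, suppose $M(B-b)u=zu$ with $z\ne0$ and $u\ne0$, and put $g=(B-b)u\ne0$. Then

$$
(\operatorname{Re}z)\,u^*(B-b)u=g^*M_1g>0.\tag{14}
$$

Consequently $\sigma_n$ is continuous. For $b$ outside the spectrum of $B$, it is holomorphic in $\zeta$ and smooth in $b$. By (14), it vanishes for $b>\|B\|$.

We estimate the following function in two ways:

$$
\Phi(y)=\int_0^\infty\sigma_1(Y+iy,b)\,db.
$$

**Step 1: a lower bound.** Fix $\zeta=Y+ix$, and fix $b$ outside the spectrum of $B$. Let $h(a)$ be the sum of the positive real parts of the eigenvalues of $(aM_1+iM_2)(B-b)$. By the argument for (14), $h$ is a nonnegative harmonic function on $\operatorname{Re}a>0$.

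Harnack's inequality gives $h(1)\ge h(a)/a$ for real $a\ge1$. Letting $a\to\infty$, we obtain

$$
\operatorname{Re}\sigma_1(\zeta,b)\ge
\operatorname{tr}\big(M_1^{1/2}(B-b)M_1^{1/2}\big)_+
\ge\frac{(v^*Bv-b)_+}{v^*M_1^{-1}v}.
$$

On the eigenspace of $\mathcal S$ for $i\omega$, the matrix $M_1^{-1}$ equals $Y+(x-\omega)^2/Y$. Hence $v^*M_1^{-1}v\le2Y$. Integrating in $b$ gives

$$
\operatorname{Re}\Phi(x)\ge\frac{(v^*Bv)_+^2}{4Y}.\tag{15}
$$

**Step 2: a conservation law.** The eigenvalues $z$ are the zeros of $\Delta=\det(z\zeta+b-z\mathcal S-B)$, and $\partial_\zeta\Delta=z\,\partial_b\Delta$. Let $b$ lie outside the spectrum of $B$, and take a contour around the zeros in the right half-plane. For either derivative $\partial$, the argument principle and an integration by parts give

$$
\partial\sigma_n=-\frac{n}{2\pi i}\oint z^{n-1}\frac{\partial\Delta}{\Delta}\,dz.
$$

Hence $\partial_\zeta\sigma_1=\frac12\partial_b\sigma_2$.

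Integrate this identity over a rectangle in $(y,b)$, divided at the eigenvalues of $B$. The interior boundary terms cancel by continuity, leaving

$$
\Phi(y_2)-\Phi(y_1)=-\frac i2\int_{y_1}^{y_2}\sigma_2(Y+iy,0)\,dy.
$$

Since $\Phi(y)\to0$ as $y\to\infty$,

$$
\operatorname{Re}\Phi(x)\le\frac12\int_{-\infty}^{\infty}\big|\operatorname{Im}\sigma_2(Y+iy,0)\big|\,dy.\tag{16}
$$

**Step 3: the stability hypothesis.** Take $b=0$ and $\operatorname{Re}\zeta\ge Y$. No eigenvalue $z$ lies in $[1,\infty)$, since otherwise $\zeta$ would be an eigenvalue of $\mathcal S+B/z$. With the principal square root, the function

$$
G(\zeta)=\sum_{\operatorname{Re}z>0}z\sqrt{1-z^2}
$$

is therefore holomorphic on a neighbourhood of the half-plane $\operatorname{Re}\zeta\ge Y$.

Each $z$ in the sum can be written as $\sin(\psi_1+i\psi_2)$ with $0<\psi_1<\pi/2$. Then

$$
\operatorname{Re}\big(z\sqrt{1-z^2}\big)=\tfrac12\sin2\psi_1\cosh2\psi_2
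\ge\tfrac12\sin2\psi_1\,|\sinh2\psi_2|=|\operatorname{Im}z^2|.
$$

Thus $\operatorname{Re}G(\zeta)\ge|\operatorname{Im}\sigma_2(\zeta,0)|$.

As $|\zeta|\to\infty$, the numbers $\zeta z$ tend uniformly to the eigenvalues of $B$. Those with $\operatorname{Re}z>0$ are exactly those near the positive eigenvalues. This is clear for real $\zeta$, and it extends to the half-plane by continuity and (14). Hence $\zeta G(\zeta)\to\operatorname{tr}B_+$ uniformly. Cauchy's theorem on large half discs now gives

$$
\int_{-\infty}^{\infty}\operatorname{Re}G(Y+iy)\,dy=\pi\operatorname{tr}B_+.
$$

By (16), $\operatorname{Re}\Phi(x)\le\frac\pi2\operatorname{tr}B_+$. Combining this with (15) proves the lemma. ∎

### S3: The Tuning Weights (Proof of Lemma 7)

We use the following case of a theorem of Kane [16, Theorem 4].

*Let $\mathsf m$ be a Borel probability measure on $[0,1]$. Suppose that $\sup f\le\Lambda\int f\,d\mathsf m$ for every polynomial $f$ of degree at most $K$ that is nonnegative on $[0,1]$. Then, for every integer $\ell>(K-1)\Lambda$, there are points $b_1,\dots,b_\ell\in[0,1]$, not necessarily distinct, such that $\frac1\ell\sum_lf(b_l)=\int f\,d\mathsf m$ for all polynomials $f$ of degree at most $K$.*

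Markov's inequality gives $|f'(0)|\le2K^2\sup_{[0,1]}|f|$ for $\deg f\le K$. By the Hahn-Banach and Riesz theorems, there is a signed measure $\mathsf m_1$ on $[0,1]$, of total variation $\|\mathsf m_1\|\le2K^2$, with $\int f\,d\mathsf m_1=f'(0)$ for these $f$. Let $\mathsf m_0$ be the arcsine probability measure on $[0,1]$, and set

$$
\mathsf m=\Big(1-\frac{\|\mathsf m_1\|}{4K^2}\Big)\mathsf m_0
+\frac{|\mathsf m_1|}{4K^2}-\frac h\ell\,\mathsf m_1.
$$

For $|h|\le\ell/(4K^2)$, this is a probability measure with $\mathsf m\ge\mathsf m_0/2$. Its moments of orders $2,\dots,K$ do not depend on $h$, and its mean is a constant minus $h/\ell$. Let $\Pi_k$ be $\ell$ times its $k$th moment at $h=0$.

If $f\ge0$ on $[0,1]$ and $\deg f\le K$, then $f(\sin^2(\psi/2))$ is a nonnegative trigonometric polynomial of degree at most $K$. Each of its Fourier coefficients is bounded in modulus by its mean, which is $\int f\,d\mathsf m_0$. Hence

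$$
\sup f\le(2K+1)\int f\,d\mathsf m_0\le(4K+2)\int f\,d\mathsf m.
$$

Since $(K-1)(4K+2)<4K^2\le\ell$, Kane's theorem supplies the weights. ∎
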